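# Exponential Succinctness Gaps between Left-Continuous T-Norms in Logical Characterizations of Crisp Simulations and Crisp Directed Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Nguyen characterized crisp simulations and crisp directed simulations between fuzzy labeled transition systems by four positive fragments of fuzzy propositional dynamic logic with the Baaz projection. For finite systems, whether such a fragment can separate two states is therefore independent of the t-norm. We show that, for three of the four fragments, this independence does not extend to the size of the separating formula, measured as a syntax tree. For any two distinct left-continuous t-norms, in either order, we construct systems with $O(n)$ states in which a pair of states is separated by a formula of size $O(n^2)$ under the first t-norm, but only by formulas of size at least $2^{n^2}$ under the second. The lower bound is optimal up to a constant factor in the exponent. For the remaining fragment, the existential one without program constructors, the t-norm affects the least size by a factor of at most 3.

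## I. Introduction

A simulation relates a state $x$ to a state $x'$ when $x'$ carries all labels of $x$ and can answer every transition of $x$ so that the targets are again related. A directed simulation [1] also requires $x$ to answer the transitions of $x'$. For finite systems, the Hennessy-Milner property says that every failure of simulation (resp. directed simulation) has an explanation: a positive existential (resp. positive) modal formula that is true at $x$ and false at $x'$.

Nguyen and Nguyen [2] extended this to fuzzy labeled transition systems (FLTSs) under an arbitrary left-continuous t-norm. Here a formula *separates* $\langle x,x'\rangle$ if its value at $x$ exceeds its value at $x'$. They characterized crisp simulations by a dynamic logic $\mathit{fPDL}^{\exists}_\triangle$ and by its basic modal fragment $\mathit{fK}^{\exists,0}_\triangle$. They characterized crisp directed simulations in the same way by $\mathit{fPDL}^{pos}_\triangle$ and $\mathit{fK}^{pos}_\triangle$. For each of the four logics they concluded, under assumptions that cover finite systems, that the existence of a separating formula does not depend on the t-norm [2, Corollaries 2 and 4]. Other work on fuzzy Hennessy-Milner theorems, such as [3] for chain-based logics and [4] for fuzzy directed simulations, is also concerned with expressive power rather than size.

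The size of separating formulas has mostly been studied in the two-valued setting. In [5] Figueira and Gorín proved an exponential lower bound for basic modal logic. This is the closest predecessor of our lower bounds. If equal subformulas may be shared, polynomial representations can be extracted from refinement algorithms [6], [7]. Martens and Groote [8] showed that finding a smallest separating formula is NP-hard.

In [9] Forster et al. computed separating formulas with sharing in polynomial time for threshold-based behavioral distances, including a distance on fuzzy transition systems. Their logics use modalities indexed by thresholds.

In [10] Schnoor constructed equally expressive two-valued modal logics whose relative succinctness follows a prescribed partial order. These logics have modal operators chosen for that purpose.

As far as we know, it has not been determined whether the t-norm affects the size of separating formulas, or whether iteration and tests can always keep them small. In this paper we prove the following for finite FLTSs and left-continuous t-norms, with size measured without sharing.

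- In $\mathit{fK}^{\exists,0}_\triangle$, a change of the t-norm costs a factor of at most 3 (Theorem 1).
- In each of the other three logics, a change from *any* t-norm to *any* other can raise the least size from $O(n^2)$ to at least $2^{n^2}$ on systems with $O(n)$ states (Theorems 2 and 3). Size $2^{O(n^2)}$ always suffices (Proposition 1).
- For directed simulations, every t-norm has a single sequence of systems, with slightly more than linearly many states, on which it eventually has this advantage over each other t-norm (Theorem 4).

Section II gives definitions and general facts about separating formulas. Sections III and IV deal with simulations and directed simulations, respectively. Section V concludes.

## II. Preliminaries

### A. Fuzzy Sets and Fuzzy Operators

We write $\{x_1:a_1,\ldots,x_k:a_k\}$ for the fuzzy set with value $a_i$ at $x_i$ and value 0 elsewhere. Fuzzy sets are ordered pointwise.

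A *t-norm* is a commutative, associative and increasing operation on $[0,1]$ with neutral element 1. **All t-norms in this paper are left-continuous.** We denote them by $\otimes$ and $\odot$. The residuum of $\otimes$ is $(a\Rightarrow b)=\sup\{c\mid c\otimes a\le b\}$. It decreases in $a$, increases in $b$, and equals 1 iff $a\le b$. A t-norm distributes over suprema, and

$$(\sup_i a_i)\Rightarrow b=\inf_i(a_i\Rightarrow b),\qquad a\Rightarrow\inf_i b_i=\inf_i(a\Rightarrow b_i),\qquad (a\otimes b)\Rightarrow c=a\Rightarrow(b\Rightarrow c).$$

The Baaz projection $\triangle$ maps 1 to 1 and every other value to 0.

### B. Fuzzy Labeled Transition Systems

Let $\Sigma_A$ and $\Sigma_L$ be non-empty finite sets of actions and labels. An FLTS $\mathbb S=\langle S,\delta,L\rangle$ consists of a non-empty set $S$ of states, a function $\delta:S\times\Sigma_A\times S\to[0,1]$, and a fuzzy subset $L(x)$ of $\Sigma_L$ for each state $x$. A *transition* is a triple whose *degree*, given by $\delta$, is positive. **All FLTSs in this paper are finite.** We always compare two FLTSs $\mathbb S$ and $\mathbb S'=\langle S',\delta',L'\rangle$ with disjoint sets of states.

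Let $R\subseteq S\times S'$. We say that a pair $\langle x,x'\rangle\in S\times S'$

- *goes forth into* $R$ if, whenever $\delta(x,\varrho,y)>0$, there is $y'$ with $\delta'(x',\varrho,y')\ge\delta(x,\varrho,y)$ and $\langle y,y'\rangle\in R$;
- *goes back into* $R$ if, whenever $\delta'(x',\varrho,y')>0$, there is $y$ with $\delta(x,\varrho,y)\ge\delta'(x',\varrho,y')$ and $\langle y,y'\rangle\in R$.

The relation $R$ is *forth-closed* (resp. *back-closed*) if all its pairs go forth (resp. back) into $R$. It is a *(crisp) simulation* if it is forth-closed and $L(x)\le L'(x')$ for all $\langle x,x'\rangle\in R$. A *(crisp) directed simulation* is a back-closed simulation.

### C. The Positive Fragments of Fuzzy PDL

Following [2], the formulas $\varphi$ of $\mathit{fPDL}^{pos}_\triangle$ are given by the grammar below, where $a\in[0,1]$, $p\in\Sigma_L$ and $\varrho\in\Sigma_A$:

$$\begin{aligned}
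\varphi&::=a\mid p\mid\triangle\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid a\to\varphi\mid\langle\alpha\rangle\varphi\mid[\gamma]\varphi\\
\alpha&::=\varrho\mid\alpha\circ\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?\\
\gamma&::=\varrho\mid\gamma\circ\gamma\mid\gamma\cup\gamma\mid\gamma^*\mid(\varphi\to a)?
\end{aligned}$$

The fragment $\mathit{fPDL}^{\exists}_\triangle$ omits $[\gamma]\varphi$. The fragment $\mathit{fK}^{pos}_\triangle$ allows only actions as programs. The fragment $\mathit{fK}^{\exists,0}_\triangle$ has both restrictions, and also omits $\vee$ and the formulas $a$.

Given a t-norm $\otimes$, programs denote fuzzy relations. An action $\varrho$ denotes $\delta(\cdot,\varrho,\cdot)$. A test $\theta?$ has value $\theta(x)$ at $\langle x,x\rangle$ and value 0 off the diagonal. The constructors $\cup$, $\circ$ and ${}^*$ denote the maximum, the sup-$\otimes$ composition, and the supremum of all powers including the identity.

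The value of a formula $\varphi$ at a state $x$ is written $\varphi(x)$. We have $a(x)=a$ and $p(x)=L(x)(p)$. The connectives $\triangle,\wedge,\vee,\to$ denote $\triangle,\min,\max,\Rightarrow$, and

$$(\langle\alpha\rangle\varphi)(x)=\max_y\,\alpha(x,y)\otimes\varphi(y),\qquad([\gamma]\varphi)(x)=\min_y\,(\gamma(x,y)\Rightarrow\varphi(y)).$$

The *size* $|\varphi|$ is the number of nodes of the syntax tree, where each of $a\to$, $\langle\varrho\rangle$ and $[\varrho]$ counts as one unary node. Our lower bounds concern $\#\varphi$, the number of occurrences of one fixed label $p$ in $\varphi$. Clearly, $\#\varphi\le|\varphi|$.

A program $\alpha$ can be read as a regular expression whose letters are its actions and its outermost tests. Let $W(\alpha)$ be its language. For a word $\omega=\omega_1\ldots\omega_k$, let $\langle\omega\rangle\psi$ stand for $\langle\omega_1\rangle\ldots\langle\omega_k\rangle\psi$, and similarly for $[\omega]\psi$. By distributivity, $\alpha$ denotes the supremum of the relations denoted by its words. The identities of Section II-A then give

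$$(\langle\alpha\rangle\psi)(x)=\sup_{\omega\in W(\alpha)}(\langle\omega\rangle\psi)(x),\qquad([\gamma]\psi)(x)=\inf_{\omega\in W(\gamma)}([\omega]\psi)(x).\tag{1}$$

For a word $\lambda=\theta_1?\ldots\theta_k?$ that consists of tests only, $T_\lambda(x)$ denotes the t-norm product of $\theta_1(x),\ldots,\theta_k(x)$. It is 1 if $k=0$.

The *components* of a formula built with a connective are its argument formulas, not counting the constant in $a\to\psi$. The components of $\langle\alpha\rangle\psi$ (resp. $[\gamma]\psi$) are $\psi$ and the formulas $\theta$ in the outermost tests $\theta?$ of $\alpha$ (resp. $(\theta\to a)?$ of $\gamma$). Components are treated as occurrences, so different components occupy disjoint parts of the formula.

### D. Separating Formulas

A formula $\varphi$ *$\otimes$-separates* $\langle x,x'\rangle\in S\times S'$ if $\varphi(x)>\varphi(x')$ under $\otimes$. We omit the t-norm when it is fixed. The second and third assertions below are a local form of the preservation results of [2]. The fourth is the usual fooling-set argument.

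**Lemma 1.** *Fix a t-norm and let $R\subseteq S\times S'$.*

1. *If a formula built with a connective separates a pair, then so does one of its components.*
2. *If $R$ is forth-closed and no component of $\langle\alpha\rangle\psi$ separates a pair of $R$, then neither does $\langle\alpha\rangle\psi$. The same holds for back-closed $R$ and $[\gamma]\psi$.*
3. *Let $R$ be forth-closed (resp. forth-closed and back-closed), and let $\varphi$ be a formula of $\mathit{fPDL}^{\exists}_\triangle$ (resp. $\mathit{fPDL}^{pos}_\triangle$). If no label occurring in $\varphi$ separates a pair of $R$, then neither does $\varphi$.*
4. *A formula that separates $\langle x,x'\rangle$ and $\langle y,y'\rangle$ also separates $\langle x,y'\rangle$ or $\langle y,x'\rangle$.*

*Proof.* The first assertion holds because the connectives are increasing in their components.

For the second, by (1) it suffices to treat $\langle\omega\rangle\psi$ and $[\omega]\psi$. We use induction on the length of $\omega$. Suppose that $\xi$ separates no pair of $R$, and let $\langle x,x'\rangle\in R$.

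- Prefixing a test gives the value $\theta(x)\otimes\xi(x)$ or $(\theta(x)\Rightarrow a)\Rightarrow\xi(x)$. Both are increasing in $\theta(x)$ and $\xi(x)$.
- If $R$ is forth-closed, every positive term $\delta(x,\varrho,y)\otimes\xi(y)$ is at most some term $\delta'(x',\varrho,y')\otimes\xi(y')$. So $\langle\varrho\rangle\xi$ does not separate the pair.
- If $R$ is back-closed, every term $\delta'(x',\varrho,y')\Rightarrow\xi(y')$ below 1 is at least some term $\delta(x,\varrho,y)\Rightarrow\xi(y)$. So $[\varrho]\xi$ does not separate the pair.

The third assertion follows from the first two by structural induction. If the fourth failed for $\varphi$, we would have $\varphi(x)>\varphi(x')\ge\varphi(y)>\varphi(y')\ge\varphi(x)$. ∎

The next proposition combines the formulas used in [2, Theorems 2 and 4] with the standard refinement procedure (cf. [6], [7]).

**Proposition 1.** *If a pair belongs to no simulation (resp. directed simulation) between $\mathbb S$ and $\mathbb S'$, then some formula of $\mathit{fK}^{\exists,0}_\triangle$ (resp. $\mathit{fK}^{pos}_\triangle$) of size less than $6\cdot2^{|S||S'|}$ separates it under every t-norm.*

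*Proof.* Start with $R=S\times S'$. While $R$ is not a simulation (resp. directed simulation), remove one pair $\langle x,x'\rangle$ that violates a condition. We assign to it a formula with value 1 at $x$ and 0 at $x'$.

- If $a=L(x)(p)>L'(x')(p)$ for some label $p$, take $\triangle(a\to p)$.
- Suppose that a transition with $\delta(x,\varrho,y)=a$ has no answer. All pairs $\langle y,y'\rangle$ with $\delta'(x',\varrho,y')\ge a$ have then been removed. Let $\kappa$ be the conjunction of their formulas, or $0\to p$ if there are none. Take $\triangle(a\to\langle\varrho\rangle\kappa)$.
- In the directed case, suppose that a transition with $\delta'(x',\varrho,y')=a$ has no answer. Let $\kappa$ be the disjunction of the formulas of the pairs $\langle y,y'\rangle$ with $\delta(x,\varrho,y)\ge a$, or 0 if there are none. Let $c$ be the greatest value $\delta(x,\varrho,y)$ below $a$, or 0 if there is none. Take $\triangle[\varrho](\kappa\vee c)$.

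Let $M$ be the sum of $|\xi|+1$ over the formulas $\xi$ assigned so far. A new formula uses each earlier one at most once as a conjunct or disjunct, so its size is at most $M+5$. Each step thus replaces $M$ by at most $2M+6$. There are at most $|S||S'|$ steps, so finally $M\le6(2^{|S||S'|}-1)$. ∎

## III. Separating Formulas for Crisp Simulations

In this section we first show that the t-norm has almost no effect in $\mathit{fK}^{\exists,0}_\triangle$. We then construct a family of FLTSs and use it to prove an exponential gap in $\mathit{fPDL}^{\exists}_\triangle$.

### A. The Fragment without Program Constructors

**Theorem 1.** *If a formula $\varphi$ of $\mathit{fK}^{\exists,0}_\triangle$ $\otimes$-separates a pair of states of finite FLTSs, then a formula of $\mathit{fK}^{\exists,0}_\triangle$ of size at most $3|\varphi|$ separates that pair under every t-norm.*

*Proof.* For every formula $\varphi$ and every $x\in S$ we define a formula $\varphi_x$ of size at most $3|\varphi|$. Under every t-norm it will have three properties: its values are 0 or 1; $\varphi_x(x)=1$; and if $\varphi_x(x')=1$, then $\varphi$ does not $\otimes$-separate $\langle x,x'\rangle$. These imply the theorem. Put

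$$p_x=\triangle(L(x)(p)\to p),\qquad(\triangle\psi)_x=(a\to\psi)_x=\psi_x,\qquad(\psi\wedge\xi)_x=\psi_x\wedge\xi_x.$$

The properties are clear for labels, and Lemma 1(1) gives them for the connectives.

For $\varphi=\langle\varrho\rangle\psi$, choose a state $y$ at which the maximum defining $\varphi(x)$ under $\otimes$ is attained. Let $a=\delta(x,\varrho,y)$ and $\varphi_x=\triangle(a\to\langle\varrho\rangle\psi_y)$. The first two properties are immediate. If $a=0$, the third holds because $\varphi(x)=0$. If $a>0$ and $\varphi_x(x')=1$, there is $y'$ with $\delta'(x',\varrho,y')\ge a$ and $\psi_y(y')=1$. Under $\otimes$ we then have $\varphi(x)=a\otimes\psi(y)\le\delta'(x',\varrho,y')\otimes\psi(y')\le\varphi(x')$. ∎

### B. The Construction

Let $\otimes\ne\odot$. We need numbers $a,s,b,t\in(0,1]$ such that

$$s\le t,\qquad a\otimes s>b\otimes t,\qquad a\odot s\le b\odot t.\tag{2}$$

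Take $a_0,b_0$ with $a_0\otimes b_0\ne a_0\odot b_0$, and take $d$ strictly between these two values. If $a_0\otimes b_0>d$, let $\langle a,s,b,t\rangle=\langle a_0,b_0,d,1\rangle$. Otherwise let $\langle a,s,b,t\rangle=\langle1,d,a_0,b_0\rangle$, and note that $d<a_0\odot b_0\le b_0$. In both cases (2) holds.

Let $\Sigma_A=\{\varrho,\sigma\}$, $\Sigma_L=\{p,q\}$ and $n\ge1$. The table specifies the states and transitions of $\mathbb S$ and $\mathbb S'$. The index $i$ is taken modulo $n$ and the index $j$ modulo $n+1$. Cycles of coprime lengths are a standard device from automata theory for delaying a difference quadratically long.

| System | State | $\varrho$-successors | $\sigma$-successors |
|---|---|---|---|
| $\mathbb S$ | $r_i$ | none | $\{u_{i-1}:0.5\}$ |
| | $u_i$ | $\{v_i:a\}$ | $\{r_i:1\}$ |
| | $v_i$ | $\{w_i:s\}$ | none |
| | $w_i$ | $\{z:1\}$ | $\{r_i:1\}$ |
| | $z$ | $\{z:1\}$ | none |
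| $\mathbb S'$ | $r'_j$ | $\{\top:1\}$ | $\{e_{j-1}:1,\ f_{j-1}:1\}$ |
| | $e_j$ | $\{\top:1\}$ | $\{r'_j:1,\ \top:0.5\}$ |
| | $f_j$ | $\{g_j:1,\ o:b\}$ | $\{\top:1\}$ |
| | $g_j$ | $\{e_j:1\}$ | $\{\top:1\}$ |
| | $o$ | $\{\top:t\}$ | none |
| | $\top$ | $\{\top:1\}$ | $\{\top:1\}$ |

The label $p$ has value 1 at $r_0$ and at all states of $\mathbb S'$ except $r'_0$. The label $q$ has value 1 at $z$ and $\top$. All other label values are 0.

For an integer $k$, the *pairs of level $k$* are

$$R_k=\langle r_k,r'_k\rangle,\quad D_k=\langle w_k,e_k\rangle,\quad E_k=\langle u_k,e_k\rangle,\quad F_k=\langle u_k,f_k\rangle,\quad G_k=\langle v_k,g_k\rangle.$$

Informally, to separate $R_{k+1}$ one has to use a formula for $R_k$ both at $u_k$ and at $w_k$. Under $\otimes$, an iterated test does this with one copy of that formula. Under $\odot$, the path through $o$ defeats this method, and two copies are needed.

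### C. The Gap for Simulations

**Theorem 2.** *Let $\otimes$ and $\odot$ be distinct left-continuous t-norms and let $n\ge1$. There are two FLTSs with two actions, two labels and at most $4n+6$ states each, and a pair of their states, such that:*

1. *a formula of $\mathit{fPDL}^{\exists}_\triangle$ of size $O(n^2)$ $\otimes$-separates the pair;*
2. *every formula $\varphi$ of $\mathit{fPDL}^{\exists}_\triangle$ that $\odot$-separates the pair has $\#\varphi\ge2^{n^2}$.*

The pair is $R_{n^2}$, and the two assertions are given by Lemmas 2 and 4 below.

**Lemma 2.** *For every $k\ge0$, there is a formula $\Psi_k$ of $\mathit{fPDL}^{\exists}_\triangle$ of size $O(k+1)$ with $\Psi_k(r_k)=1$ and $\Psi_k(r'_k)=0$ under $\otimes$.*

*Proof.* Let $c=a\otimes s$, $\Psi_0=p$ and

$$\theta_k=\triangle\langle\sigma\rangle\Psi_k,\qquad\eta_k=\langle(\theta_k?\circ\varrho\circ\varrho)^*\rangle q,\qquad\Psi_{k+1}=\triangle\big(0.5\to\langle\sigma\rangle\triangle(c\to\eta_k)\big).$$

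The formula $\Psi_0$ has the required values. Suppose that $\Psi_k$ has them. Then $\theta_k$ is 1 at $u_k$ and $w_k$, and 0 at $e_k$. Two iterations lead from $u_k$ to $z$, so $\eta_k(u_k)\ge c$. Both $q$ and $\theta_k$ vanish at $e_k$, so $\eta_k(e_k)=0$. At $f_k$ the label $q$ vanishes, and one iteration leads either to $e_k$ or through $o$ to $\top$. Hence $\eta_k(f_k)\le b\otimes t<c$.

Thus $\langle\sigma\rangle\triangle(c\to\eta_k)$ is $0.5$ at $r_{k+1}$ and 0 at $r'_{k+1}$, which gives the required values of $\Psi_{k+1}$. ∎

For the rest of this section, formulas belong to $\mathit{fPDL}^{\exists}_\triangle$ and are evaluated under $\odot$. Let $Z$ consist of $S\times\{\top\}$ and, for all $i$ and $j$, the pairs

$$\langle v_i,o\rangle,\quad\langle v_i,e_j\rangle,\quad\langle v_i,r'_j\rangle,\quad\langle r_i,f_j\rangle,\quad\langle r_i,g_j\rangle,\quad\langle u_i,g_j\rangle,\quad\langle u_i,r'_j\rangle.$$

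The relation $Z$ is a simulation. The label condition is clear. In $\langle u_i,g_j\rangle$ the $\varrho$-transition is answered by moving to $e_j$. In $\langle u_i,r'_j\rangle$ the $\sigma$-transition is answered by moving to $f_{j-1}$. Every other transition is answered by moving to $\top$, which for $\langle v_i,o\rangle$ uses $s\le t$.

By Lemma 1(3), no formula separates a pair of $Z$. Therefore, by Lemma 1(4),

$$\text{no formula separates both pairs in any of the sets }\{E_k,G_k\},\ \{R_k,F_k\},\ \{R_k,G_k\}.\tag{3}$$

**Lemma 3.** *Let $\varphi$ be neither a constant nor a label. Call a pair* hit *if some component of $\varphi$ separates it.*

1. *If $\varphi$ separates $F_k$, then $F_k$ or $G_k$ is hit.*
2. *If $\varphi$ separates $D_k$ (resp. $E_k$), then that pair or $R_k$ is hit.*
3. *If $\varphi$ separates $G_k$, then $G_k$, $D_k$ or $R_k$ is hit.*
4. *If $\varphi$ separates $R_{k+1}$ and $R_{k+1}$ is not hit, then one of $E_k,R_k$ and one of $F_k,G_k$ are hit.*

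*Proof.* For connectives, use Lemma 1(1). Let $\varphi=\langle\alpha\rangle\psi$. By a *word formula* we mean $\langle\omega\rangle\psi$, where $\omega$ is any word over the letters of $\alpha$. By (1), every pair separated by $\varphi$ is separated by a word formula. So it suffices to derive each conclusion from the assumption that a word formula separates the given pair.

If the given pair is hit, there is nothing to prove. Otherwise the word contains an action, and we can delete the tests before its first action without losing separation. We may therefore assume that the pair is separated by $\langle\pi\rangle\xi$, where $\pi$ is an action and $\xi$ is a word formula.

- *Case $F_k$.* Since $f_k$ has a $\sigma$-transition of degree 1 to $\top$, we have $\pi=\varrho$. Suppose that the word of $\xi$ contains an action. Write $\xi=\langle\lambda\rangle\langle\pi'\rangle\zeta$, where $\lambda$ consists of tests and $\pi'$ is an action. The value at $u_k$ is positive, so $\pi'=\varrho$. By (2), and since $\langle v_k,o\rangle$ and $\langle w_k,\top\rangle$ belong to $Z$,
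$$(\langle\varrho\rangle\xi)(u_k)=a\odot s\odot T_\lambda(v_k)\odot\zeta(w_k)\le b\odot t\odot T_\lambda(o)\odot\zeta(\top)\le(\langle\varrho\rangle\xi)(f_k).$$
This is a contradiction. So the value of $\xi$ is a product of values of components. As $a\odot\xi(v_k)>\xi(g_k)$, the formula $\xi$ separates $G_k$. Hence $G_k$ is hit.

- *Cases $D_k$ and $E_k$.* Since $e_k$ has a $\varrho$-transition of degree 1 to $\top$, we have $\pi=\sigma$. Suppose that $\xi=\langle\lambda\rangle\langle\pi'\rangle\zeta$ as above. Then $\pi'=\sigma$, and the value of $\langle\sigma\rangle\xi$ at $u_k$ and at $w_k$ is
$$T_\lambda(r_k)\odot0.5\odot\zeta(u_{k-1})\le0.5\odot T_\lambda(\top)\odot\zeta(\top)\le(\langle\sigma\rangle\xi)(e_k).$$
This is a contradiction. So the value of $\xi$ is a product of values of components. Since $\xi(r_k)>\xi(r'_k)$, the pair $R_k$ is hit.

- *Case $G_k$.* Here $\pi=\varrho$ and $s\odot\xi(w_k)>\xi(e_k)$. So $\xi$ separates $D_k$, and the previous case applies.

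- *Case $R_{k+1}$.* Here $\pi=\sigma$ and $0.5\odot\xi(u_k)>\max\{\xi(e_k),\xi(f_k)\}$. So $\xi$ separates both $E_k$ and $F_k$, and the first two cases apply. ∎

**Lemma 4.** *The following hold for every formula $\varphi$ and every $0\le k\le n^2$.*

1. *If $\varphi$ separates a pair of level $k$, then $\#\varphi\ge2^k$.*
2. *If $\varphi$ separates both $E_k$ and $F_k$, then $\#\varphi\ge2^{k+1}$.*

*Proof.* The relation consisting of $S\times\{\top\}$ and all pairs $R_k,E_k$ with $k\in\mathbb Z$ is forth-closed, and $q$ separates none of its pairs. By Lemma 1(3), every formula that separates $R_0$ contains $p$. This settles the first assertion for $R_0$.

We proceed by induction on $\varphi$, for all $k$ at once. Constants and $q$ separate no pair of any level. Among these pairs, $p$ separates only those $R_k$ for which $n(n+1)$ divides $k$. In our range this means $k=0$.

Now let $\varphi$ be compound. We claim that

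$$\text{if one of }E_k,R_k\text{ and one of }F_k,G_k\text{ are hit, then }\#\varphi\ge2^{k+1}.\tag{4}$$

If the two pairs are separated by different components, each of these has at least $2^k$ occurrences of $p$ by the induction hypothesis. If they are separated by the same component, then they are $E_k$ and $F_k$ by (3), and the second assertion applies to that component. This proves (4).

The second assertion for $\varphi$ follows from Lemma 3(1), Lemma 3(2) and (4). For the first, let $\varphi$ separate a pair of level $k$ other than $R_0$. By Lemma 3, either a component separates a pair of level $k$, or $k\ge1$ and the premise of (4) holds for $k-1$. In both cases $\#\varphi\ge2^k$. ∎

## IV. Separating Formulas for Crisp Directed Simulations

Once universal modalities are available, the short formula needs no program constructors. We first show that two inequalities suffice to tell a t-norm from another one, even after a rescaling of one argument. We then encode such inequalities in FLTSs and prove the size bounds.

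### A. Comparisons

A *comparison* is a tuple $\langle a,s,b,t\rangle\in[0,1]^4$. It is *true for* $\otimes$ if $a\otimes s>b\otimes t$. A t-norm $\odot$ *realizes* a set $C$ of comparisons if there is a function $h:[0,1]\to[0,1]$ such that

$$a\odot h(s)>b\odot h(t)\quad\text{for all }\langle a,s,b,t\rangle\in C.$$

No condition is imposed on $h$.

**Lemma 5.** *If $\otimes\ne\odot$, then there is a set of two comparisons with rational entries, both true for $\otimes$, that $\odot$ does not realize.*

*Proof.* By left-continuity, a t-norm is determined by its values at rational arguments. Choose rational $a,b$ with $a\otimes b\ne a\odot b$, and a rational $d$ strictly between these values.

- *Case $a\odot b<d<a\otimes b$.* By left-continuity, there is a rational $t<b$ with $a\otimes t>d$. The comparisons $\langle b,1,1,t\rangle$ and $\langle a,t,d,1\rangle$ are true for $\otimes$. If $\odot$ realized them by $h$, we would have
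$$d\odot h(1)<a\odot h(t)\le a\odot b\odot h(1)\le d\odot h(1).$$
- *Case $a\otimes b<d<a\odot b$.* There is a rational $t<b$ with $a\odot t>d$. The comparisons $\langle1,b,t,1\rangle$ and $\langle d,1,a,b\rangle$ are true for $\otimes$. If $\odot$ realized them by $h$, we would have
$$d\odot h(1)>a\odot h(b)\ge a\odot t\odot h(1)\ge d\odot h(1).$$

Both chains of inequalities are contradictory. ∎

**Example 1.** Take $a=b=0.5$, $d=0.3$ and $t=0.4$. The comparisons $\langle0.5,1,1,0.4\rangle$ and $\langle0.5,0.4,0.3,1\rangle$ are true for the Gödel t-norm, and neither the product nor the Łukasiewicz t-norm realizes this set. The comparisons $\langle1,0.5,0.4,1\rangle$ and $\langle0.3,1,0.5,0.5\rangle$ are true for the latter two t-norms, and the Gödel t-norm does not realize this set.

### B. The Construction

Let $C=\{\langle a_i,s_i,b_i,t_i\rangle\mid1\le i\le m\}$ be a non-empty set of comparisons true for $\otimes$. Choose rational numbers $c_i$ with

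$$b_i\otimes t_i<c_i\le a_i\otimes s_i.\tag{5}$$

The table defines five *layers* $V_0,\ldots,V_4$ of *nodes*. It assigns to each node $\nu$ a fuzzy subset $\tau(\nu)$ of the preceding layer, where $V_4$ precedes $V_0$. Here $1\le i\le m$, and $t$ ranges over $\{1,s_1,t_1,\ldots,s_m,t_m\}$.

| Layer | Node $\nu$ | $\tau(\nu)$ |
|---|---|---|
| $V_0$ | $u^+$ | $\{w^+:1\}$ |
| | $u^-$ | $\{w^+:1,\ w^-:1\}$ |
| $V_1$ | $y_\bot$ | $\{u^-:1\}$ |
| | $y_t$ | $\{u^-:1,\ u^+:t\}$ |
| $V_2$ | $z_\top$ | $\{y_\bot:1,\ y_1:1\}$ |
| | $z_i^+$ | $\{y_\bot:1,\ y_{s_i}:a_i\}$ |
| | $z_i^-$ | $\{y_\bot:1,\ y_{t_i}:b_i\}$ |
| $V_3$ | $v_0$ | $\{z_\top:1,\ z_1^+:c_1,\ldots,z_m^+:c_m\}$ |
| | $v_i$ | $\{z_\top:1,\ z_1^+:c_1,\ldots,z_m^+:c_m,\ z_i^-:c_i\}$ |
| $V_4$ | $w^+$ | $\{v_0:1,\ v_1:1,\ldots,v_m:1\}$ |
| | $w^-$ | $\{v_1:1,\ldots,v_m:1\}$ |

Let $\Sigma_A=\{\varrho\}$, $\Sigma_L=\{p\}$ and $n\ge1$.

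- The states of $\mathbb S$ are $(\nu,\ell)$, where $\ell$ is taken modulo $5n$ and $\nu\in V_{\ell\bmod5}$. The transitions lead from $(\nu,\ell)$ to $(\mu,\ell-1)$ with degree $\tau(\nu)(\mu)$. The label $p$ is 1 at $(u^+,0)$ and 0 elsewhere.
- The states $(\nu,\ell)'$ and the transitions of $\mathbb S'$ are defined in the same way, with $\ell$ taken modulo $5(n+1)$. The label $p$ is 0 at $(u^-,0)'$ and 1 elsewhere.

Each system has at most $(5m+8)(n+1)$ states, and every state has a transition of degree 1.

For an integer $\ell$ and nodes $\mu,\nu\in V_{\ell\bmod5}$, let $[\mu,\nu]_\ell=\langle(\mu,\ell),(\nu,\ell)'\rangle$. Let $P_\ell$ be the set of all these pairs, and let $N=5n^2$. The label $p$ separates a pair of $P_\ell$ only if $5n(n+1)$ divides $\ell$. Hence it separates no pair of $P_1\cup\dots\cup P_N$.

Let $\preceq$ be the least reflexive relation on nodes such that, for all $y\in V_1$, $z\in V_2$ and $v\in V_3$,

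$$u^-\preceq u^+,\qquad y_\bot\preceq y\preceq y_1,\qquad z\preceq z_\top,\qquad v\preceq v_0,\qquad w^-\preceq w^+.$$

Let $Z$ be the set of all pairs $\langle(\mu,i),(\nu,j)'\rangle$ such that $\mu\preceq\nu$ or the nodes $\mu,\nu$ lie in different layers.

**Lemma 6.**

1. *Every pair of $P_\ell$ goes forth and back into $P_{\ell-1}$.*
2. *A pair whose nodes both lie in $V_r$ goes forth into $Z$ if $r\in\{0,3\}$, and goes back into $Z$ if $r\in\{1,2,4\}$.*
3. *$Z$ is a directed simulation. Hence, under any t-norm, no formula of $\mathit{fPDL}^{pos}_\triangle$ separates a pair of $Z$.*
4. *If such a formula separates a pair of $P_\ell$ and a pair of $P_{\ell'}$, then $\ell\equiv\ell'\pmod5$.*

*Proof.* For the first assertion, answer with any transition of degree 1.

Consider the second assertion. For $r=0$ and $r=3$, the right state answers by moving to $w^+$ and $z_\top$, respectively. For $r=1$ and $r=2$, the left state answers by moving to $u^-$ and $y_\bot$, respectively. For $r=4$, the left state answers $v_0$ by $v_1$, and every other $v_i$ by $v_i$. All these answers have degree 1.

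Consider the third assertion. The only pair that violates the label condition is $[u^+,u^-]_0$, which is not in $Z$. If the nodes lie in different layers, then any answer of degree 1 leads to different layers again. If $\mu\preceq\nu$, one direction is given by the second assertion, and the other is obtained as follows.

- In $V_0$ and $V_3$ we have $\tau(\nu)\le\tau(\mu)$, so the pair goes back by copying the target node.
- In $V_1$ and $V_4$ we have $\tau(\mu)\le\tau(\nu)$, so the pair goes forth by copying the target node.
- In $V_2$ either $\mu=\nu$ and the target is copied, or $\nu=z_\top$ and the right state moves to $y_1$.

The rest of the third assertion follows from Lemma 1(3). The fourth then follows from Lemma 1(4). ∎

### C. The Gap for Directed Simulations

We write $\Diamond$ for $\langle\varrho\rangle$ and $\Box$ for $[\varrho]$, and define

$$\Phi_0=p,\qquad\Phi_{k+1}=\Box\Diamond\triangle\Box\Diamond\Diamond\Phi_k.$$

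The formula $\Phi_k$ belongs to $\mathit{fK}^{pos}_\triangle$, has size $6k+1$ and contains no constants. The next theorem is the analogue of Theorem 2. It covers both $\mathit{fK}^{pos}_\triangle$ and $\mathit{fPDL}^{pos}_\triangle$, since the short formula lies in the smaller logic and the lower bound holds for the larger one.

**Theorem 3.** *Let $\otimes$ and $\odot$ be distinct left-continuous t-norms and let $n\ge1$. There are two FLTSs with one action, one label and at most $18(n+1)$ states each, and a pair of their states, such that:*

1. *$\Phi_{n^2}$ $\otimes$-separates the pair;*
2. *every formula $\varphi$ of $\mathit{fPDL}^{pos}_\triangle$ that $\odot$-separates the pair has $\#\varphi\ge2^{n^2}$.*

*The degrees of the transitions come from a finite set of rational numbers that does not depend on $n$.*

We take the set $C$ from Lemma 5 and the pair $[u^+,u^-]_N$. The theorem is then a consequence of the next two lemmas, which hold for any $C$ as in Section IV-B.

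**Lemma 7.** *For every $k\ge0$, the formula $\Phi_k$ $\otimes$-separates $[u^+,u^-]_{5k}$.*

*Proof.* We show that, in each of the two systems, $\Phi_k$ is 1 at $u^+$ and 0 at $u^-$ at position $5k$. This holds for $k=0$. Assume it for $k$. At positions $5k+1,\ldots,5k+5$ we obtain, in turn:

- $\Diamond\Phi_k$ is $t$ at $y_t$ and 0 at $y_\bot$;
- $\Diamond\Diamond\Phi_k$ is 1 at $z_\top$, $a_i\otimes s_i$ at $z_i^+$, and $b_i\otimes t_i$ at $z_i^-$;
- by (5), $\triangle\Box\Diamond\Diamond\Phi_k$ is 1 at $v_0$ and 0 at $v_1,\ldots,v_m$;
- $\Diamond\triangle\Box\Diamond\Diamond\Phi_k$ is 1 at $w^+$ and 0 at $w^-$;
- $\Phi_{k+1}$ is 1 at $u^+$ and 0 at $u^-$. ∎

**Lemma 8.** *Suppose that $\odot$ does not realize $C$, and let $0\le k\le n^2$. A formula $\varphi$ of $\mathit{fPDL}^{pos}_\triangle$ with $\#\varphi<2^k$ does not $\odot$-separate any pair of $P_{5k}\cup\dots\cup P_N$.*

*Proof.* All values are taken under $\odot$. We use induction on $k$. The relation $S\times S'$ is forth-closed and back-closed, so by Lemma 1(3) a formula without $p$ separates nothing. This is the case $k=0$.

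Assume the lemma for some $k<n^2$. Put $\ell=5k$ and

$$A_i=[z_i^+,z_i^-]_{\ell+2},\qquad B_i=[v_0,v_i]_{\ell+3},\qquad Q=P_{\ell+4}\cup\dots\cup P_N.$$

We prove by structural induction that every $\varphi$ with $\#\varphi<2^{k+1}$ has the following properties, the last of which gives the lemma for $k+1$:

- **(a)** $\varphi$ fails to separate at least one of $A_1,\ldots,A_m$;
- **(b)** $\varphi$ fails to separate at least one of $B_1,\ldots,B_m$;
- **(c)** $\varphi$ separates no pair of $Q$.

Constants and $p$ have these properties. Let $\varphi$ be compound, and let $\chi$ be a component with the most occurrences of $p$. Then $\chi$ satisfies (a)–(c). Every other component has fewer than $2^k$ occurrences of $p$, and so separates no pair of $P_\ell\cup\dots\cup P_N$. No component separates a pair of $Z$.

*Case 1: $\varphi$ is built with a connective.* By Lemma 1(1), every pair of $P_\ell\cup\dots\cup P_N$ separated by $\varphi$ is separated by $\chi$. So $\varphi$ inherits (a)–(c).

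*Case 2: $\varphi=[\gamma]\psi$.* By Lemma 6(4), $\chi$ separates pairs in at most one of $P_{\ell+2}$ and $P_{\ell+3}$. Hence (a) and (b) for $\chi$ yield a single index $i$ such that $\chi$ separates neither $A_i$ nor $B_i$.

The relation $Z\cup\{A_i,B_i\}\cup Q$ is back-closed. For $B_i$, the transition from $v_i$ to $z_i^-$ is answered by the transition from $v_0$ to $z_i^+$, which has the same degree and leads to $A_i$. The other transitions of $v_i$ are copied. The remaining pairs are covered by Lemma 6. Lemma 1(2) now gives (a)–(c) for $\varphi$.

*Case 3: $\varphi=\langle\alpha\rangle\psi$.* Choose $i$ such that $\chi$ does not separate $B_i$. The relation $Z\cup\{B_i\}\cup Q$ is forth-closed. For a pair of $P_{\ell+4}$, a move to $v_0$ is answered by a move to $v_i$, and all other moves are copied. The remaining pairs are covered by Lemma 6. Lemma 1(2) gives (b) and (c) for $\varphi$.

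It remains to prove (a). Suppose first that $\chi$ separates some pair of $P_{\ell+2}$. By Lemma 6(4), it separates no pair of $P_\ell\cup P_{\ell+1}$. Choose $j$ such that $\chi$ does not separate $A_j$. By Lemma 6, the relation $Z\cup P_\ell\cup P_{\ell+1}\cup\{A_j\}$ is forth-closed. Hence $\varphi$ does not separate $A_j$.

Suppose now that $\chi$ separates no pair of $P_{\ell+2}$, so that no component does. For each word $\lambda$ consisting of tests of $\alpha$, we can then fix a number $d_\lambda$ such that

$$T_\lambda((z,\ell+2))\le d_\lambda\le T_\lambda((\bar z,\ell+2)')\quad\text{for all }z,\bar z\in V_2.\tag{6}$$

By (1), the value of $\varphi$ is the maximum of two functions $f_0$ and $f_1$. They are the suprema over the words of $W(\alpha)$ without and with the letter $\varrho$, respectively, where $\sup\emptyset=0$. Being a supremum of products of components, $f_0$ separates no pair of $P_{\ell+2}$.

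Every word with the letter $\varrho$ has the form $\lambda\varrho\omega$, where $\lambda$ consists of tests. For $y\in V_1$ and $z\in V_2$, define

$$H(y)=\sup_{\lambda\varrho\omega\in W(\alpha)}d_\lambda\odot(\langle\omega\rangle\psi)((y,\ell+1)),\qquad K(z)=\max_{y\in V_1}\tau(z)(y)\odot H(y).$$

Since $[y,y]_{\ell+1}\in Z$, the value of $\langle\omega\rangle\psi$ at $(y,\ell+1)$ is at most its value at $(y,\ell+1)'$. Together with (6), commutativity and distributivity, this gives

$$f_1((z,\ell+2))\le K(z)\le f_1((z,\ell+2)').$$

If $\varphi$ separates $A_j$, then so does $f_1$, and hence $K(z_j^+)>K(z_j^-)$. That is,

$$\max\{H(y_\bot),\,a_j\odot H(y_{s_j})\}>\max\{H(y_\bot),\,b_j\odot H(y_{t_j})\}.$$

It follows that $a_j\odot H(y_{s_j})>b_j\odot H(y_{t_j})$. If this held for every $j$, then $\odot$ would realize $C$ by any function $h$ with $h(t)=H(y_t)$ for all nodes $y_t$. This contradicts the assumption, so (a) holds. ∎

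With slightly more states, the systems can be chosen independently of the second t-norm.

**Theorem 4.** *Let $\otimes$ be a left-continuous t-norm and let $m(n)$ be positive integers tending to infinity. There are FLTSs $\mathbb S_n,\mathbb S'_n$ with $O(n\,m(n))$ states, and states $x_n,x'_n$ of them, such that:*

1. *$\Phi_{n^2}$ $\otimes$-separates $\langle x_n,x'_n\rangle$ for every $n\ge1$;*
2. *for every left-continuous t-norm $\odot\ne\otimes$ there is $n_0$ such that, for $n\ge n_0$, every formula $\varphi$ of $\mathit{fPDL}^{pos}_\triangle$ that $\odot$-separates $\langle x_n,x'_n\rangle$ has $\#\varphi\ge2^{n^2}$.*

*Proof.* Enumerate the comparisons with rational entries that are true for $\otimes$. Apply the construction to the set $C_n$ of the first $m(n)$ of them, and take the pair $[u^+,u^-]_N$. Lemma 7 gives the first assertion. If $\odot\ne\otimes$, then for large $n$ the set $C_n$ contains the two comparisons from Lemma 5. So $\odot$ does not realize $C_n$, and Lemma 8 applies. ∎

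**Corollary 1.** *Fix a left-continuous t-norm and one of the four logics. Over all finite signatures and all separable pairs in FLTSs with at most $n$ states each, the worst-case size of a smallest separating formula is $2^{\Theta(n^2)}$.*

*Proof.* By Lemma 1(3), a separable pair belongs to no simulation (resp. directed simulation), so Proposition 1 gives the upper bound. For the lower bound, let $\odot$ be the fixed t-norm and $\otimes$ any other, and apply Theorem 2 (resp. Theorem 3). The resulting pair is separable under $\otimes$, and hence also under $\odot$ by Lemma 1(3) and Proposition 1. ∎

**Remark 1.** The lower-bound proofs use the connectives only through Lemma 1(1). They therefore remain valid if the logics are extended by arbitrary increasing connectives of finite arity. In particular, adding $\otimes$ itself as a connective to the logic based on $\odot$ does not close the gap. The gap comes from the t-norm used inside the modalities.

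**Remark 2.** The lower bounds need both positivity and the tree measure of size. The non-positive formula $\Diamond p\to0$ separates the pair in Theorem 3, but such formulas do not certify the failure of a directed simulation. The formulas of Proposition 1 have only polynomially many distinct subformulas, so they are small if sharing is allowed.

## V. Conclusions

By [2], the t-norm does not affect which states of finite FLTSs can be separated in the four positive logics considered there. We have shown that exactly one of these four independence results extends to the size of formulas. In $\mathit{fK}^{\exists,0}_\triangle$, all left-continuous t-norms give the same least size up to a factor of 3. In $\mathit{fPDL}^{\exists}_\triangle$, $\mathit{fK}^{pos}_\triangle$ and $\mathit{fPDL}^{pos}_\triangle$, each left-continuous t-norm gives exponentially shorter separating formulas than any other on suitable systems. In all four logics and under every such t-norm, the worst-case size is $2^{\Theta(n^2)}$, so iteration and tests do not lower the order of the exponent.
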